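# A direct proof of necessary conditions for set optimization problems with variable domination structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the coderivative optimality condition of Köbis, Le, Tammer and Yao for strongly minimal solutions with respect to the variable upper less relation in Asplund spaces. The proof needs no openness theorem for compositions. It removes their alliedness assumption and keeps their other hypotheses. The same argument yields their conditions for the lower relations, except in one case: for the lower less and the possibly lower less relation, partial sequential normal compactness of the inverse objective map cannot replace that of the inverse domination map. We show this by a counterexample.

*2020 Mathematics Subject Classification.* 90C46, 49J53, 54C60.

*Key words and phrases.* Set optimization, variable domination structure, coderivative, Asplund space, necessary optimality conditions, alliedness.

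## 1. Introduction

In set optimization, the values of an objective map $F:X\rightrightarrows Y$ are compared either as whole sets (the set approach) or element by element (the vector approach). If preferences change from point to point, the ordering cone gives way to a domination map $\mathcal K:Y\rightrightarrows Y$ or $\mathcal Q:X\rightrightarrows Y$. The resulting problems are

$$(P_{\mathcal K})\quad \mathcal K-\operatorname*{Min}_{x\in X}F(x)\qquad\text{and}\qquad (P_{\mathcal Q})\quad \mathcal Q-\operatorname*{Min}_{x\in X}F(x).$$

For the vector approach, Bao and Mordukhovich [2] obtained coderivative conditions from the extremal principle, a method applied to general preferences in [3]. Durea, Strugariu and Tammer [7] used instead the incompatibility between openness and optimality (see also [4, 6]). The set approach with variable orderings was developed by Eichfelder and Pilecka [8], and Köbis, Le, Tammer and Yao [11] derived coderivative conditions for it.

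Our main concern is [11, Theorem 5.13], the condition for the upper less relation. Its proof in [11], the only one we know, rests on the openness theorem for compositions in [5, Theorem 4.2]. That theorem uses Ekeland's principle and a calculus rule for normals to intersections of allied sets. It normalizes only one of the two multipliers, so a further argument, again using alliedness, is needed to bound the other.

We work with the product of the two graphs and treat the equation that links them as an additional output. Both multipliers are then components of one unit functional. The openness theorem, the intersection rule and the boundedness argument all become unnecessary, and so does alliedness. The complete argument consists of Lemma 5.1 and the proof of Theorem 5.2.

The conditions for lower relations in [11, Theorems 5.7–5.10] are deduced there from a result of [7]. Each assumes a compactness property (PSNC) of either $F^{-1}$ or the inverse domination map. From the same lemma we prove Theorems 5.9 and 5.10 of [11] under both alternatives, and Theorems 5.7 and 5.8 under the second. Under the first alternative, these two theorems are false (Example 5.7).

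Sections 2 and 3 contain the tools and the solution concepts. Section 4 links the two approaches and is needed only for the lower relations. The optimality conditions are proved in Section 5.

## 2. Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Asplund spaces. Finite products of such spaces are Asplund. A cone $C\subseteq Y$ is *proper* if $C\ne\{0\}$ and $C\ne Y$, and *pointed* if $C\cap(-C)=\{0\}$. We write $C^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }C\}$. A set is *closed around* a point if its intersection with some closed ball about that point is closed. The graph of a set-valued map $\Phi$ is denoted by $\operatorname{Gr}\Phi$.

**Definition 2.1.** The Fréchet normal cone to $S\subseteq Z$ at $z\in S$ is

$$\hat N(S,z):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{S\ni u\to z}\frac{z^*(u-z)}{\|u-z\|}\le0\Big\}.$$

If $S$ is closed around $\bar z\in S$, the limiting normal cone $N(S,\bar z)$ consists of the weak\* limits of sequences $z_n^*\in\hat N(S,z_n)$ with $S\ni z_n\to\bar z$. The coderivative of $\Phi:X\rightrightarrows Y$ at $(\bar x,\bar y)\in\operatorname{Gr}\Phi$ is

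$$D^*\Phi(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}\Phi,(\bar x,\bar y))\}.$$

**Definition 2.2.** Let $(\bar x,\bar y)\in\operatorname{Gr}\Phi$.

(i) $\Phi^{-1}$ is *partially sequentially normally compact* (PSNC) at $(\bar y,\bar x)$ if, for $\operatorname{Gr}\Phi\ni(x_n,y_n)\to(\bar x,\bar y)$ and $(x_n^*,y_n^*)\in\hat N(\operatorname{Gr}\Phi,(x_n,y_n))$,

$$\|x_n^*\|\to0,\quad y_n^*\xrightarrow{w^*}0\quad\Longrightarrow\quad\|y_n^*\|\to0 .$$

(ii) $\Phi$ is *lower semicontinuous* at $\bar x$ if, for every $y\in\Phi(\bar x)$ and $x_n\to\bar x$, there are $y_n\in\Phi(x_n)$ with $y_n\to y$.

(iii) Sets $S_1,S_2$ are *allied* at $\bar z\in S_1\cap S_2$ if, for $S_i\ni z_{in}\to\bar z$ and $z_{in}^*\in\hat N(S_i,z_{in})$, the relation $\|z_{1n}^*+z_{2n}^*\|\to0$ implies $\|z_{in}^*\|\to0$ for $i=1,2$.

For brevity, we call $(z_n^*)$ *asymptotically normal* to $S$ at $\bar z$ if $\operatorname{dist}(z_n^*,\hat N(S,z_n))\to0$ for some $S\ni z_n\to\bar z$. Errors that tend to zero in norm affect neither norm nor weak\* limits. Hence such sequences may replace exact normals in the definitions of $N(S,\bar z)$, PSNC and alliedness. The components of a sequence asymptotically normal to a product are asymptotically normal to the factors, as one sees by varying one factor at a time.

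Besides elementary convex analysis, we use three classical facts.

**(T1) Ekeland's principle** [9]. Let $f\ge0$ be continuous on a closed set $S\subseteq Z$, let $\varepsilon>0$, and let $\bar z\in S$ satisfy $f(\bar z)\le\varepsilon^2$. Then some $u\in S$ with $\|u-\bar z\|\le\varepsilon$ minimizes $f+\varepsilon\|\cdot-u\|$ on $S$.

**(T2) Fuzzy sum rule** ([10]; see [12, Theorem 2.33]). Let $u$ minimize a convex Lipschitz function $\varphi:Z\to\mathbb R$ on a closed set $S$, and let $\eta>0$. Then there are $v\in Z$ and $z\in S$, both within $\eta$ of $u$, and $v^*\in\partial\varphi(v)$ with $\operatorname{dist}(-v^*,\hat N(S,z))\le\eta$.

**(T3)** Every bounded sequence in $Z^*$ has a weak\* convergent subsequence (see [12]).

## 3. Solution concepts for set optimization problems

We follow the terminology of [8, 11]. All values of $F$ are assumed to be nonempty.

**Definition 3.1.** For nonempty $A,B\subseteq Y$, the upper, certainly upper, lower, certainly lower and possibly lower less relations are given by

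$$\begin{aligned}
A\preccurlyeq_u^{\mathcal K}B&\iff A\subseteq\textstyle\bigcup_{b\in B}(b-\mathcal K(b)),\\
A\preccurlyeq_{cu}^{\mathcal K}B&\iff A\subseteq\textstyle\bigcap_{b\in B}(b-\mathcal K(b)),\\
A\preccurlyeq_l^{\mathcal K}B&\iff B\subseteq\textstyle\bigcup_{a\in A}(a+\mathcal K(a)),\\
A\preccurlyeq_{cl}^{\mathcal K}B&\iff B\subseteq\textstyle\bigcap_{a\in A}(a+\mathcal K(a)),\\
A\preccurlyeq_{pl}^{\mathcal K}B&\iff B\cap\textstyle\bigcup_{a\in A}(a+\mathcal K(a))\ne\emptyset .
\end{aligned}$$

Clearly $\preccurlyeq_{cu}^{\mathcal K}$ implies $\preccurlyeq_u^{\mathcal K}$, and $\preccurlyeq_{cl}^{\mathcal K}$ implies $\preccurlyeq_l^{\mathcal K}$.

**Definition 3.2.** Let $\preccurlyeq$ be one of these relations. A point $\bar x$ is *strongly minimal* for $(P_{\mathcal K})$ if $F(\bar x)\preccurlyeq F(x)$ for all $x\neq\bar x$. It is *strictly minimal* if $F(x)\preccurlyeq F(\bar x)$ or $F(x)=F(\bar x)$ holds only for $x=\bar x$.

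**Definition 3.3.** A pair $(\bar x,\bar y)\in\operatorname{Gr}F$ is *nondominated* with respect to (w.r.t.) $\mathcal Q$ if $\bar y\notin F(x)+(\mathcal Q(x)\setminus\{0\})$ for all $x$. It is *minimal* w.r.t. $\mathcal Q$ if $\bar y\notin F(X)+(\mathcal Q(\bar x)\setminus\{0\})$.

The values of $\mathcal K$ need not be cones. Where stated, we require some of the following properties for all $y\in Y$:

$$0\in\mathcal K(y),\tag{3.1}$$

$$\mathcal K(y)+\mathcal K(y)\subseteq\mathcal K(y),\tag{3.2}$$

$$\mathcal K(y+d)\subseteq\mathcal K(y)\quad\text{for all }d\in\mathcal K(y),\tag{3.3}$$

$$\mathcal K(y)\cap(-\mathcal K(y))=\{0\}.\tag{3.4}$$

## 4. Relationships between the set approach and the vector approach

Put

$$\hat{\mathcal Q}(x):=\bigcap_{y\in F(x)}\mathcal K(y),\qquad \hat{\mathcal Q}'(x):=\bigcup_{y\in F(x)}\mathcal K(y).$$

Parts (a) and (c) of the next proposition slightly extend [11, Theorems 4.2 and 4.4]. Part (b) is due to Eichfelder and Pilecka (see [11, Theorem 4.1]).

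**Proposition 4.1.** *Let $\bar y\in F(\bar x)$.*

(a) *Suppose that (3.1)–(3.4) hold, that $\bar x$ is strongly minimal w.r.t. $\preccurlyeq_l^{\mathcal K}$ or $\preccurlyeq_{cl}^{\mathcal K}$, and that*

$$\bar y\notin y+\mathcal K(y)\quad\text{for all }y\in F(\bar x)\setminus\{\bar y\}.\tag{4.1}$$

*Then $(\bar x,\bar y)$ is both nondominated and minimal w.r.t. $\hat{\mathcal Q}$. In the case of $\preccurlyeq_{cl}^{\mathcal K}$, also $\hat{\mathcal Q}(x)\subseteq\hat{\mathcal Q}(\bar x)$ for all $x$.*

(b) *If $\bar x$ is strictly minimal w.r.t. $\preccurlyeq_{pl}^{\mathcal K}$ and $\bar y\notin F(\bar x)+(\hat{\mathcal Q}(\bar x)\setminus\{0\})$, then $(\bar x,\bar y)$ is nondominated w.r.t. $\hat{\mathcal Q}$.*

(c) *Suppose that (3.3) holds, that $\bar x$ is strongly minimal w.r.t. $\preccurlyeq_{cl}^{\mathcal K}$, that $F(\bar x)\subseteq\bar y+\mathcal K(\bar y)$, and that $\hat{\mathcal Q}'(\bar x)\cap(-\hat{\mathcal Q}'(\bar x))=\{0\}$. Then $(\bar x,\bar y)$ is minimal w.r.t. $\hat{\mathcal Q}'$, and $\hat{\mathcal Q}'(x)\subseteq\hat{\mathcal Q}'(\bar x)$ for all $x$.*

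*Proof.* (a) Let $\bar y=y+q$ with $y\in F(x)$ and $q\in\hat{\mathcal Q}(x)\cup\hat{\mathcal Q}(\bar x)$. By strong minimality and (3.1), $y=\hat y+d$ for some $\hat y\in F(\bar x)$ and $d\in\mathcal K(\hat y)$. By (3.3), $q\in\mathcal K(\hat y)$, so (3.2) gives $\bar y-\hat y=d+q\in\mathcal K(\hat y)$. Now (4.1) yields $d+q=0$, and (3.4) yields $q=0$.

In the case of $\preccurlyeq_{cl}^{\mathcal K}$, take $x\ne\bar x$ and $y\in F(x)$. Then (3.3) gives $\hat{\mathcal Q}(x)\subseteq\mathcal K(y)\subseteq\mathcal K(\hat y)$ for every $\hat y\in F(\bar x)$.

(b) If $\bar y=y+q$ with $y\in F(x)$ and $q\in\hat{\mathcal Q}(x)$, then $F(x)\preccurlyeq_{pl}^{\mathcal K}F(\bar x)$. Hence $x=\bar x$, and therefore $q=0$.

(c) We have $F(X)-\bar y\subseteq\mathcal K(\bar y)\subseteq\hat{\mathcal Q}'(\bar x)$, which implies minimality. By (3.3), also $\hat{\mathcal Q}'(x)\subseteq\mathcal K(\bar y)$ for all $x$. □

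## 5. Optimality conditions

### 5.1. The upper relations

The following lemma is a variant of the approximate extremal principle, which goes back to Kruger and Mordukhovich. Its proof is the standard argument for that principle (compare [12, Theorem 2.20]).

**Lemma 5.1.** *Let $T$ be a bounded linear operator from $Z$ to a Banach space $W$, and let $S\subseteq Z$ be closed around $\bar z\in S$. Suppose that $T\bar z\notin\operatorname{int}T(S\cap V)$ for some neighborhood $V$ of $\bar z$. Then there are unit vectors $p_n^*\in W^*$ such that $(-T^*p_n^*)$ is asymptotically normal to $S$ at $\bar z$.*

*Proof.* Intersecting $S$ with a small closed ball about $\bar z$, we may assume that $S$ is closed and contained in $V$. Given $\varepsilon>0$, choose $p\notin T(S)$ with $\|T\bar z-p\|\le\varepsilon^2$. By (T1), some $u\in S$ with $\|u-\bar z\|\le\varepsilon$ minimizes

$$\varphi(z):=\|Tz-p\|+\varepsilon\|z-u\|$$

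on $S$. Since $Tu\neq p$, we can apply (T2) with $\eta\le\varepsilon$ so small that $Tv\ne p$. Subgradients of a norm at nonzero points are unit vectors. Thus $v^*\in\partial\varphi(v)$ lies within $\varepsilon$ of $T^*p^*$ for some $p^*$ with $\|p^*\|=1$. The point $z\in S$ from (T2) therefore satisfies

$$\|z-\bar z\|\le2\varepsilon,\qquad\operatorname{dist}(-T^*p^*,\hat N(S,z))\le2\varepsilon .$$

Take $\varepsilon=1/n$. □

Define $G(y):=y-\mathcal K(y)$ and $H(x):=\bigcup_{y\in F(x)}G(y)$.

**Theorem 5.2.** *Let $\bar x$ be strongly minimal for $(P_{\mathcal K})$ w.r.t. $\preccurlyeq_u^{\mathcal K}$ or $\preccurlyeq_{cu}^{\mathcal K}$, and let $\bar y\in F(\bar x)$. Let $\operatorname{Gr}F$ and $\operatorname{Gr}G$ be closed around $(\bar x,\bar y)$ and $(\bar y,\bar y)$, respectively. Assume that*

(i) *$0\in\mathcal K(y)$ for all $y\in Y$;*

(ii) *$M:=H(U)-\bigcap_{x\in U}H(x)$ is a proper cone for some neighborhood $U$ of $\bar x$;*

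(iii) *$F^{-1}$ is PSNC at $(\bar y,\bar x)$ and $G^{-1}$ is PSNC at $(\bar y,\bar y)$;*

(iv) *$D^*G(\bar y,\bar y)(0)=\{0\}$.*

*Then there are $w^*\in Y^*\setminus\{0\}$ and $t^*\in Y^*$ such that*

$$t^*\in D^*G(\bar y,\bar y)(w^*)\qquad\text{and}\qquad0\in D^*F(\bar x,\bar y)(t^*).\tag{5.1}$$

*Proof.* Strong minimality and (i) give $\bar y\in H(x)$ for all $x$, so $H(U)-\bar y\subseteq M$. Choose $e\notin M$. Since $M$ is a cone, $\bar y+se\notin H(U)$ for all $s>0$. Put

$$S:=\operatorname{Gr}F\times\operatorname{Gr}G,\qquad\bar z:=(\bar x,\bar y,\bar y,\bar y),\qquad T(x,y,v,w):=(y-v,\,w).$$

The points $(0,\bar y+se)$ lie outside $T(S\cap(U\times Y^3))$ and tend to $T\bar z$ as $s\downarrow0$. Moreover, $-T^*(t^*,w^*)=(0,-t^*,t^*,-w^*)$. Lemma 5.1 thus provides pairs with $\|(t_n^*,w_n^*)\|=1$ such that

- $(0,-t_n^*)$ is asymptotically normal to $\operatorname{Gr}F$ at $(\bar x,\bar y)$;
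- $(t_n^*,-w_n^*)$ is asymptotically normal to $\operatorname{Gr}G$ at $(\bar y,\bar y)$.

By (T3), we may assume that $(t_n^*,w_n^*)\xrightarrow{w^*}(t^*,w^*)$. The limit satisfies (5.1).

Suppose that $w^*=0$. Then $t^*=0$ by (iv). The PSNC property of $F^{-1}$ gives $\|t_n^*\|\to0$, and that of $G^{-1}$ then gives $\|w_n^*\|\to0$. This contradicts $\|(t_n^*,w_n^*)\|=1$. □

**Remark 5.3.** (i) Theorem 5.2 contains [11, Theorems 5.13 and 5.14]. Those theorems assume in addition that both graphs are closed, and that $\{(x,y,z)\mid y\in F(x)\}$ and $\{(x,y,z)\mid z\in G(y)\}$ are allied at $(\bar x,\bar y,\bar y)$. The opening observation of our proof and its final use of PSNC follow [11]. The simplification lies in the construction of the multipliers.

(ii) The conclusion in [11] is worded for all $\bar y\in F(\bar x)$. As in the proof given there, this must mean all $\bar y$ at which the hypotheses hold. Indeed, let $X=\mathbb R$, let $Y$ be the Euclidean plane, and put

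$$F\equiv\mathbb R\times\{0\},\qquad\mathcal K(y):=\{d\mid\|d\|^2\le\max\{y_1,0\}\,|y_2|\}.$$

Then $H=F$, and all hypotheses of [11] hold at $(-1,0)$, near which $G$ is the identity. Near $y=w=(1,0)$, the graph of $G$ is the union of the two smooth regions $\|w-y\|^2\le\pm y_1y_2$. Their normals at that point have zero $w$-component, so (5.1) fails at $\bar y=(1,0)$ for every $w^*\ne0$.

### 5.2. The lower relations

As in [11, Section 5], the map $\mathcal Q$ under consideration, including $\hat{\mathcal Q}$ or $\hat{\mathcal Q}'$, is now assumed to have closed, convex, pointed, proper cones as values. We also assume that $\operatorname{Gr}F$ is closed around $(\bar x,\bar y)$, as is required in [11] for the use of its Theorem 5.6. For a convex cone $C$ and $k\in C$, the inclusion $k+C\subseteq C$ gives

$$\hat N(C,k)\subseteq-C^+.\tag{5.2}$$

We first reprove [7, Theorem 4.10] in the case where $\mathcal Q^{-1}$ is PSNC.

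**Theorem 5.4.** *Let $(\bar x,\bar y)$ be nondominated w.r.t. $\mathcal Q$. Assume that*

(a) *$S_1:=\{(x,y,k)\mid y\in F(x)\}$ and $S_2:=\{(x,y,k)\mid k\in\mathcal Q(x)\}$ are allied at $(\bar x,\bar y,0)$;*

(b) *$\bigcap_{x\in U}\mathcal Q(x)\ne\{0\}$ for some neighborhood $U$ of $\bar x$;*

(c) *$\mathcal Q$ is lower semicontinuous at $\bar x$, and $\operatorname{Gr}\mathcal Q$ is closed around $(\bar x,0)$;*

(d) *$\mathcal Q^{-1}$ is PSNC at $(0,\bar x)$.*

*Then*

$$\exists\,y^*\in\mathcal Q(\bar x)^+\setminus\{0\}:\quad0\in D^*F(\bar x,\bar y)(y^*)+D^*\mathcal Q(\bar x,0)(y^*).\tag{5.3}$$

*Proof.* Take $e\ne0$ in $\bigcap_{x\in U}\mathcal Q(x)$. For $x\in U$ and $s>0$ we have $se+\mathcal Q(x)\subseteq\mathcal Q(x)\setminus\{0\}$, so $\bar y-se\notin F(x)+\mathcal Q(x)$. Hence Lemma 5.1 applies to $\operatorname{Gr}F\times\operatorname{Gr}\mathcal Q$ at $(\bar x,\bar y,\bar x,0)$, with

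$$T(x,y,u,k):=(u-x,\,y+k).$$

We obtain unit pairs $(x_n^*,y_n^*)$ such that $(x_n^*,-y_n^*)$ and $(-x_n^*,-y_n^*)$ are asymptotically normal to $\operatorname{Gr}F$ and $\operatorname{Gr}\mathcal Q$, respectively. Along a subsequence, $(x_n^*,y_n^*)\xrightarrow{w^*}(x^*,y^*)$. Then $x^*\in D^*F(\bar x,\bar y)(y^*)$ and $-x^*\in D^*\mathcal Q(\bar x,0)(y^*)$.

Choose $(u_n^*,-k_n^*)\in\hat N(\operatorname{Gr}\mathcal Q,(u_n,k_n))$ with $(u_n,k_n)\to(\bar x,0)$, $\|u_n^*+x_n^*\|\to0$ and $\|k_n^*-y_n^*\|\to0$. By (5.2), $k_n^*\in\mathcal Q(u_n)^+$. Every $q\in\mathcal Q(\bar x)$ is a limit of points $q_n\in\mathcal Q(u_n)$, so $y^*(q)=\lim k_n^*(q_n)\ge0$.

Suppose that $y^*=0$. The isomorphism $(u,k)\mapsto(u,k/n)$ maps $\operatorname{Gr}\mathcal Q$ onto itself, whence

$$(u_n^*/n,-k_n^*)\in\hat N(\operatorname{Gr}\mathcal Q,(u_n,k_n/n)).$$

Since $\|u_n^*/n\|\to0$, assumption (d) yields $\|k_n^*\|\to0$, and so $\|y_n^*\|\to0$. The sequences $(x_n^*,-y_n^*,0)$ and $(-x_n^*,0,-y_n^*)$ are asymptotically normal to $S_1$ and $S_2$, and their sum tends to zero. By (a), $\|x_n^*\|\to0$, which contradicts the normalization. □

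Minimal pairs involve only the fixed cone $\mathcal Q(\bar x)$. The next result is therefore a version of the known Fermat rule for set-valued maps (see [1, 6, 14]).

**Theorem 5.5.** *Let $(\bar x,\bar y)$ be minimal w.r.t. $\mathcal Q$. Assume that $F^{-1}$ is PSNC at $(\bar y,\bar x)$, or else that $\mathcal Q^{-1}$ is PSNC at $(0,\bar x)$ and $\mathcal Q(x)\subseteq\mathcal Q(\bar x)$ for all $x$. Then*

$$\exists\,y^*\in\mathcal Q(\bar x)^+\setminus\{0\}:\quad0\in D^*F(\bar x,\bar y)(y^*).\tag{5.4}$$

*Proof.* Put $C:=\mathcal Q(\bar x)$ and take $e\in C\setminus\{0\}$. Then $\bar y-se\notin F(X)+C$ for $s>0$. Apply Lemma 5.1 to $\operatorname{Gr}F\times C$ at $(\bar x,\bar y,0)$, with $T(x,y,k):=y+k$. We obtain unit vectors $y_n^*$ such that $(0,-y_n^*)$ is asymptotically normal to $\operatorname{Gr}F$ and, by (5.2), $\operatorname{dist}(y_n^*,C^+)\to0$. A subsequence converges weak\* to some $y^*\in C^+$ with $0\in D^*F(\bar x,\bar y)(y^*)$.

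If $F^{-1}$ is PSNC, then $y^*\ne0$. For the other case, note that the inclusion $\operatorname{Gr}\mathcal Q\subseteq X\times C$ by itself implies

$$\{0\}\times(-C^+)\subseteq\hat N(\operatorname{Gr}\mathcal Q,(\bar x,0)).\tag{5.5}$$

Thus $(0,-y_n^*)$ is asymptotically normal to $\operatorname{Gr}\mathcal Q$, and PSNC of $\mathcal Q^{-1}$ gives $y^*\ne0$. □

**Corollary 5.6.** *Under the standing assumptions of this subsection, the following hold.*

(i) *In the setting of Proposition 4.1(a) or (b), if $\mathcal Q=\hat{\mathcal Q}$ satisfies (a)–(d) of Theorem 5.4, then (5.3) holds.*

(ii) *In the setting of Proposition 4.1(a), if $F^{-1}$ is PSNC at $(\bar y,\bar x)$, then (5.4) holds for $\hat{\mathcal Q}$. If, moreover, the relation is $\preccurlyeq_{cl}^{\mathcal K}$ and $\operatorname{Gr}\hat{\mathcal Q}$ is closed around $(\bar x,0)$, then (5.3) holds as well.*

(iii) *In the setting of Proposition 4.1(c), if $F^{-1}$ is PSNC at $(\bar y,\bar x)$ or $(\hat{\mathcal Q}')^{-1}$ is PSNC at $(0,\bar x)$, then (5.4) holds for $\hat{\mathcal Q}'$.*

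*Proof.* Combine Proposition 4.1 with Theorems 5.4 and 5.5. For the second claim in (ii), inclusion (5.5) gives $0\in D^*\hat{\mathcal Q}(\bar x,0)(y^*)$. □

This covers [11, Theorems 5.7–5.10] except for one assertion: that for $\preccurlyeq_l^{\mathcal K}$ and $\preccurlyeq_{pl}^{\mathcal K}$, condition (5.3) remains valid when (d) is replaced by PSNC of $F^{-1}$. The next example refutes that assertion. It thereby also refutes the corresponding case of [7, Theorem 4.10], in the form quoted as [11, Theorem 5.6]. Its cones are inspired by the classical examples of Mazurkiewicz and Banach on weak\* sequential closures (see [13]).

**Example 5.7.** Let $X=\mathbb R$ and $Y=c_0\times c_0\times c_0$ with the maximum norm. The dual of $Y$ is separable, so $Y$ is Asplund. Write $y=(m,z)$ with $m=(a,b)$, and define

$$\ell(m):=\sum_{j\ge1}2^{-j}(a_j+b_j),\qquad g(z):=\sup_{n\ge1}\,(z_n-1/n),$$

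$$C(r):=\{(a,b)\mid 4^{-j}|a_j|\le(1+nr)\,b_n\text{ for all }j,n\ge1\}\qquad(r\ge0).$$

The sets $C(r)$ are closed, convex, pointed, proper cones. They increase with $r$, and $C(\cdot)$ has closed graph. Since $b_n\to0$, we have $C(0)=\{(0,b)\mid b\ge0\}$, so $C(0)\cap\ker\ell=\{0\}$.

The function $g$ is nonnegative and 1-Lipschitz, and $g(0)=0$. Moreover, for each $z$ and $r\ge0$ there is $z'$ with

$$g(z')=r,\qquad\|z'-z\|\le2|r-g(z)|.\tag{5.6}$$

For $r\le g(z)$, take $z_n':=\min\{z_n,r+1/n\}$. For $r>g(z)$, choose one $n$ with $z_n-1/n>2g(z)-r$ and raise that coordinate to $r+1/n$.

Put $\bar x:=0$, $\bar y:=0$ and $\mathcal K(m,z):=C(g(z))\times\{0\}$. Let $F$ be either of the closed-graph maps

$$F_1(x):=\ker\ell\times\{z\mid g(z)\ge|x|\},\qquad F_2(x):=\ker\ell\times\{z\mid g(z)=|x|\}.$$

*Solution properties.* Adding an element of $\mathcal K(y)$ leaves $z$ unchanged. Hence (3.1)–(3.4) hold, and $0$ is strictly minimal for $F_2$ w.r.t. $\preccurlyeq_{pl}^{\mathcal K}$. Since $F_1(x)\subseteq F_1(0)$, the point $0$ is strongly minimal for $F_1$ w.r.t. $\preccurlyeq_l^{\mathcal K}$.

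If $y=(m,z)\in F(0)$ and $-y\in\mathcal K(y)$, then $z=0$ and $-m\in C(0)\cap\ker\ell$, so $y=0$. This gives the conditions on $\bar y$ in Proposition 4.1(a) and (b). For both maps, $\hat{\mathcal Q}(x)=C(|x|)\times\{0\}\supseteq\hat{\mathcal Q}(0)$. Thus (b) and (c) of Theorem 5.4 hold.

*Normals to $\operatorname{Gr}F$.* Let $(x^*,m^*,z^*)\in\hat N(\operatorname{Gr}F,(x,m,z))$ and put $s:=g(z)-|x|\ge0$. Varying $m$ in $\ker\ell$ gives $m^*\in\mathbb R\ell$. Points $(x',m,z')\in\operatorname{Gr}F$ can be produced in two ways.

- Given $x'$, apply (5.6) with $r=|x'|+s$. Then $\|z'-z\|\le2|x'-x|$.
- Given $z'$, take $|x'|=\max\{g(z')-s,0\}$ with $xx'\ge0$. Then $|x'-x|\le\|z'-z\|$.

Testing the normal against these points gives

$$\|z^*\|\le|x^*|\le2\|z^*\|.$$

The first inequality, together with $m^*\in\mathbb R\ell$, shows that $F^{-1}$ is PSNC. The second gives alliedness. Indeed, Fréchet normals to $S_1$ and $S_2$ have the forms $(x_n^*,y_n^*,0)$ and $(u_n^*,0,k_n^*)$. If their sum tends to zero, then $y_n^*,k_n^*\to0$ in norm, hence $x_n^*\to0$ and $u_n^*\to0$.

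On the ball $\|z\|<1/n$, the function $g$ does not depend on $z_n$, so the $n$th coordinate of $z^*$ vanishes there. Passing to weak\* limits, we find

$$D^*F(0,0)(y^*)\ne\emptyset\quad\Longrightarrow\quad y^*=(\lambda\ell,0)\text{ for some }\lambda\in\mathbb R.\tag{5.7}$$

*Normals to $\operatorname{Gr}\hat{\mathcal Q}$.* Let $(u^*,\alpha,\beta,\zeta)\in\hat N(\operatorname{Gr}\hat{\mathcal Q},(x,k))$, and fix $j$. For $t>0$, choose $x_t$ with $|x_t|=|x|+t^2$ and $|x_t-x|=t^2$. With $e_j$ the $j$th unit vector, put

$$q_t:=\Big(\pm4^je_j,\ \big(\tfrac1{1+n|x_t|}\big)_{n\ge1},\ 0\Big)\in\hat{\mathcal Q}(x_t).$$

Then $(x_t,k+tq_t)\in\operatorname{Gr}\hat{\mathcal Q}$ and $\|q_t\|=4^j$. Testing the normal against these points, dividing by $t$ and letting $t\downarrow0$ gives $4^j|\alpha_j|\le\|\beta\|$. Weak\* convergent sequences are bounded, so

$$D^*\hat{\mathcal Q}(0,0)(\alpha,\beta,\zeta)\ne\emptyset\quad\Longrightarrow\quad\sup_j4^j|\alpha_j|<\infty.\tag{5.8}$$

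For $y^*=(\lambda\ell,0)$ we have $\alpha_j=\lambda2^{-j}$. By (5.7) and (5.8), the two coderivatives are simultaneously nonempty only at $y^*=0$. Thus (5.3) fails, although $F_1$ satisfies all hypotheses of [11, Theorem 5.7] and $F_2$ satisfies all hypotheses of [11, Theorem 5.8].

## 6. Conclusions

One application of Ekeland's principle on a product of graphs, followed by the fuzzy sum rule and a weak\* limit, proves the optimality conditions of [11] for the upper and certainly upper relations without alliedness. Other choices of the operator $T$ give the conditions for the lower relations, apart from the case refuted in Example 5.7. In that case, Corollary 5.6(ii) supplies the valid condition (5.4) for the lower less relation.

## References

[1] T. Q. Bao and B. S. Mordukhovich, *Relative Pareto minimizers for multiobjective problems: existence and optimality conditions*, Math. Program. **122** (2010), 301–347.

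[2] T. Q. Bao and B. S. Mordukhovich, *Necessary nondomination conditions in set and vector optimization with variable ordering structures*, J. Optim. Theory Appl. **162** (2014), 350–370.

[3] N. D. Cuong, A. Y. Kruger and N. H. Thao, *Extremality of families of sets and set-valued optimization*, arXiv:2407.20473.

[4] M. Durea, C. Günther, R. Strugariu and Chr. Tammer, *Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure*, arXiv:2503.06681.

[5] M. Durea, V. N. Huynh, H. T. Nguyen and R. Strugariu, *Metric regularity of composition set-valued mappings: metric setting and coderivative conditions*, J. Math. Anal. Appl. **412** (2014), 41–62.

[6] M. Durea and R. Strugariu, *On some Fermat rules for set-valued optimization problems*, Optimization **60** (2011), 575–591.

[7] M. Durea, R. Strugariu and Chr. Tammer, *On set-valued optimization problems with variable ordering structure*, J. Global Optim. **61** (2015), 745–767.

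[8] G. Eichfelder and M. Pilecka, *Set approach for set optimization with variable ordering structures*, Parts I and II, J. Optim. Theory Appl. **171** (2016), 931–946 and 947–963.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[10] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

[11] E. Köbis, T. T. Le, Chr. Tammer and J.-C. Yao, *Necessary conditions for solutions of set optimization problems with respect to variable domination structures*, Pure Appl. Funct. Anal. **4** (2019), 317–343.

[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[13] M. I. Ostrovskii, *Weak\* sequential closures in Banach space theory and their applications*, arXiv:math/0203139.

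[14] X. Y. Zheng and K. F. Ng, *The Fermat rule for multifunctions on Banach spaces*, Math. Program. **104** (2005), 69–90.
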